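\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{axiom}{Axiom}
\numberwithin{axiom}{section}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathcal L}
\newcommand{\Lup}{\mathcal L^{\uparrow}}
\newcommand{\Rank}{\mathcal S}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}}

\title{A Rank Representation for Continuous Lorenz Orderings\\
of Finite Primal and Dual Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Primal and dual mixture independence are the structural axioms behind the characterization of the Gini ordering. This paper determines what they force when they are weakened to arbitrary finite orders \(m\) and \(n\), that is, to the cancellation conditions associated with polynomial utility. A continuous complete preorder on Lorenz curves satisfies both conditions if and only if it is represented by an expected payoff from the following experiment: draw \(m\) units of income and \(n\) persons at random, and observe only how the two samples interleave in the income ranking. These representatives are linear combinations of iterated integrals of the Lorenz curve, and they form a space of dimension \(\binom{m+n}{m}\). Neither differentiability nor dominance is assumed. The Gini characterization follows from the case \(m=n=1\).
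\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction and the main theorem}

This paper asks how much of the rigidity of egalitarian evaluation survives when mixture independence is relaxed. Two Lorenz curves can be averaged vertically or horizontally, and independence with respect to both averages leads to the Gini coefficient. We show that this is the first case of a general law. Each independence axiom begins a sequence of progressively weaker ordinal conditions. For continuous complete orderings, any member of the first sequence together with any member of the second confines the evaluation to an explicit finite-dimensional family, although either condition alone leaves infinitely many degrees of freedom.

One tradition in inequality measurement obtains its indices from substantive ethical postulates \cite{kolm,dw,weymark}. Another takes the Lorenz curve as the object of choice and relies mainly on the structural axioms of decision theory. In the second tradition, Aaberge \cite{aaberge01}, drawing on Yaari's dual theory \cite{yaari}, proposed that primal and dual independence characterize the Gini ordering among continuous, nontrivial complete orderings that respect Lorenz dominance. Wei \cite{wei} explains why the one-sided integral representations in Aaberge's argument fail, and proves the characterization by comparing second variations of two affine representatives.

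Independence is a demanding requirement, and decision theory has long studied polynomial replacements for it. Machina \cite{machina} considered utilities that are polynomial in probabilities. Chew, Epstein and Segal \cite{ces} axiomatized the quadratic case, and Epstein and Segal \cite{es} applied it to social choice. On Lorenz curves there is a further reason to consider them. Familiar relatives of the Gini coefficient, such as the Donaldson--Weymark indices with integer parameter \cite{dw} and Aaberge's Lorenz moments \cite{aaberge00}, are affine in the curve and polynomial in its inverse. It is therefore natural to ask for all orderings that have a polynomial representative in each of the two charts. We know of no earlier answer beyond the affine case.

The answer has a simple interpretation. The area under a Lorenz curve is the probability that a random unit of income belongs to someone ranked below a random person. It is the expectation of a Mann--Whitney comparison between money and people. At orders \(m\) and \(n\), this comparison is replaced by an arbitrary two-sample rank statistic with sample sizes \(m\) and \(n\). The probabilities of the rank patterns are classical in statistics \cite{lehmann}. Up to a constant factor they are also Chen's iterated integrals \cite{chen}, or signature coordinates, of the path \(x\mapsto(x,L(x))\).

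The remainder of this section states the axioms and the theorem. Section~\ref{sec:obstruction} examines attempted counterexamples and describes the plan of the proof. Sections~\ref{sec:transfer} and~\ref{sec:classification} give the proof, followed by its consequences at low orders and for Lorenz dominance.

\subsection{Domain, axioms, and the main theorem}

\begin{definition}[Lorenz domain and inverse chart]
Let \(\LL\) be the set of continuous, nondecreasing, convex functions \(L:[0,1]\to[0,1]\) with \(L(0)=0\) and \(L(1)=1\). Let \(\Lup\) consist of its strictly increasing members, and put \(Y:=\{L^{-1}:L\in\Lup\}\). These convex sets carry the uniform topology. Primal mixtures are convex combinations in \(\LL\), and dual mixtures are the inverses of convex combinations in \(Y\). We write \(E(x):=x\) and \(A(L):=\int_0^1L(x)\,dx\), so the Gini coefficient is \(1-2A\).
\end{definition}

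\begin{definition}[Polynomial functionals]
A real function on a convex set is a \emph{polynomial of degree at most \(m\)} if its restriction to the convex hull of any finitely many points is such a polynomial in affine coordinates. A \emph{primal polynomial} is a polynomial on \(\LL\). A function \(W\) on \(\Lup\) is a \emph{dual polynomial} if \(W_*(F):=W(F^{-1})\) is a polynomial on \(Y\). We speak of primal and dual degree accordingly.
\end{definition}

\begin{definition}[Rank indices]
\label{def:rank}
Fix integers \(m,n\ge1\) and \(L\in\LL\). Draw independently \(n\) uniform points of \([0,1]\), labelled \(\mathsf P\) for persons, and \(m\) points with distribution function \(L\), labelled \(\mathsf I\) for units of income. Ties have probability zero. Reading the labels from left to right gives a word with \(m\) letters \(\mathsf I\) and \(n\) letters \(\mathsf P\). Let \(\pi_w(L)\) be the probability of the word \(w\). Thus
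\[
\pi_w(L)=m!\,n!\int_{0<t_1<\dots<t_{m+n}<1}dz_1(t_1)\cdots dz_{m+n}(t_{m+n}),
\]
where \(z_i=E\) if the \(i\)th letter is \(\mathsf P\), and \(z_i=L\) otherwise. A \emph{rank index} is a function \(S=\sum_wv(w)\pi_w\) with real payoffs \(v(w)\). The space of these functions is denoted by \(\Rank_{m,n}\).
\end{definition}

For a relation \(\succsim\) on \(\LL\), the symbols \(\sim\) and \(\succ\) denote its symmetric and asymmetric parts. The relation is \emph{nontrivial} if \(L\succ M\) for some pair. A function \(U\) \emph{represents} it if \(L\succsim M\iff U(L)\ge U(M)\) on the domain of \(U\).

\begin{axiom}[Complete preorder]
\label{ax:order}
The relation \(\succsim\) is complete and transitive.
\end{axiom}

\begin{axiom}[Continuity]
\label{ax:cont}
For each \(M\in\LL\), the sets \(\{L:L\succsim M\}\) and \(\{L:M\succsim L\}\) are closed in \(\LL\).
\end{axiom}

\begin{axiom}[Primal independence of order \(m\)]
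\label{ax:primal}
Suppose that finitely many weights \(\lambda_i>0\) and curves \(L_i,M_i\in\LL\) satisfy
\begin{equation}
\sum_i\lambda_iL_i(x_1)\cdots L_i(x_m)=\sum_i\lambda_iM_i(x_1)\cdots M_i(x_m)
\qquad(x_1,\dots,x_m\in[0,1]).
\label{eq:moments}
\end{equation}
If \(L_i\succsim M_i\) for every \(i\), then \(L_i\sim M_i\) for every \(i\).
\end{axiom}

\begin{axiom}[Dual independence of order \(n\)]
\label{ax:dual}
Suppose that finitely many weights \(\lambda_i>0\) and curves \(L_i,M_i\in\Lup\) satisfy
\[
\sum_i\lambda_iL_i^{-1}(y_1)\cdots L_i^{-1}(y_n)=\sum_i\lambda_iM_i^{-1}(y_1)\cdots M_i^{-1}(y_n)
\qquad(y_1,\dots,y_n\in[0,1]).
\]
If \(L_i\succsim M_i\) for every \(i\), then \(L_i\sim M_i\) for every \(i\).
\end{axiom}

The last two axioms are cancellation conditions of the kind used by Scott \cite{scott} and Tversky \cite{tversky}. To interpret them, normalize the weights and regard them as probabilities of states. The left side of \eqref{eq:moments} is the joint distribution function of the population ranks of the owners of \(m\) units of income, all drawn from the society of one random state. Axiom~\ref{ax:primal} says that a reform which is weakly better in every state, and strictly better in one, must change this distribution. The order \(m\) thus plays the role of Halmos's degree of an estimable functional \cite{halmos}. Axiom~\ref{ax:dual} says the same of a sample of \(n\) persons, for each of whom we observe the share of income held by those ranked lower.

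Each axiom weakens as its order grows, because \(L(1)=1\). Under Axioms~\ref{ax:order} and~\ref{ax:cont}, order one is ordinary mixture independence. Indeed, independence allows the terms of \(\sum\lambda_iM_i\) to be replaced one at a time, which gives the condition of order one. The converse follows from Proposition~\ref{prop:rep} below.

\begin{theorem}[Rank representation from primal and dual independence of finite order]
\label{thm:main}
Let \(m,n\ge1\), and let \(\succsim\) be a binary relation on \(\LL\).
\begin{enumerate}
\item[(a)] The relation satisfies Axioms~\ref{ax:order}--\ref{ax:dual} if and only if it is represented by a rank index in \(\Rank_{m,n}\).
\item[(b)] The functions \(\pi_w\) are linearly independent, so \(\dim\Rank_{m,n}=\binom{m+n}{m}\).
\item[(c)] If the relation satisfies the axioms and is nontrivial, it has a representative \(S_0\in\Rank_{m,n}\) such that every primal or dual polynomial representing it, of any degree, is a polynomial in \(S_0\). This representative is unique up to a positive affine transformation.
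\end{enumerate}
\end{theorem}

The proof occupies Sections~\ref{sec:transfer} and~\ref{sec:classification}. We first look at the ways in which the conclusion might be expected to fail.

\section{The nonlinear rescaling obstruction}
\label{sec:obstruction}

The axioms will supply a primal polynomial \(U\) and a dual polynomial \(W\) that represent the same ordering. This tells us only that \(W=\Phi(U)\) for some increasing function \(\Phi\), which we call the transfer map. It need not be affine, or even polynomial: for \(U=A^2\) and \(W=A^3\) it is \(\Phi(u)=u^{3/2}\). The main difficulty is to control this unknown function.

\subsection{Three attempted counterexamples}

On smooth curves with positive slope, \(U(L)=L'(0)\) is affine in the curve, and
\[
W(L)=-\frac1{L'(0)}=-(L^{-1})'(0)
\]
is affine in its inverse. They give the same ordering, which is not the area ordering. This is one of the endpoint alternatives in \cite{wei}. It is sensitive to the curve at a single point only, and it fails Axiom~\ref{ax:cont}.

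Next consider two positive real variables, to be thought of as the coordinates of a vertex of a polygon. The function \(U=y+\log x\) is affine in \(y\), and \(W=e^U=xe^y\) is affine in \(x\). Their common level curves are transcendental, so no polynomial represents their ordering. Thus the finite-dimensional analogue of the theorem is false.

Finally, \(U=y\sqrt x\) is affine in \(y\), and \(W=U^2=xy^2\) is affine in \(x\). Here the transfer map is a polynomial. Nevertheless \(U\) is not rational, and the ordering has no representative that is affine in each variable separately.

\subsection{Why they do not extend to the Lorenz domain}

The proof removes these three possibilities in turn. Continuity and inversion first show that the ordering is sensitive to perturbations in infinitely many disjoint intervals. Such perturbations add in both charts. Taking a generalized limit along them produces a formal variable in which \(U\) and \(W\) are both polynomial, and this forces \(\Phi\circ f=g\) on an interval, for two polynomials \(f\) and \(g\).

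We then pass to polygons. An irrational coefficient such as \(\sqrt x\) would have to recur at every vertex. On a polygon with many vertices it would make \(U\) algebraic of very high degree, whereas the identity \(\Phi\circ f=g\) bounds that degree. It follows that \(U=f(R)\) and \(W=g(R)\), where \(R\) is a polynomial in all the vertex coordinates. Since \(R\) is unchanged when an edge is subdivided, it must be a rank index.

\section{Proof of the main theorem: polynomial representations and the transfer map}
\label{sec:transfer}

\subsection{Polynomial-representation setup}

We begin with the easy direction, and then turn each cancellation axiom into a representation.

\begin{lemma}[Rank indices satisfy the axioms]
\label{lem:easy}
Every \(S\in\Rank_{m,n}\) is continuous, has primal degree at most \(m\), and has dual degree at most \(n\). Its ordering satisfies Axioms~\ref{ax:order}--\ref{ax:dual}.
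\end{lemma}

\begin{proof}
If \(L_k\to L\) in \(\LL\), the joint laws of the points in Definition~\ref{def:rank} converge weakly. The boundary of the event defining \(\pi_w\) consists of ties and has probability zero under \(L\). Hence \(\pi_w\) is continuous.

Integrating out the persons gives \(S(L)=\int\varphi\,(dL)^{\otimes m}\), with a bounded Borel function \(\varphi\) independent of \(L\). So \(S\) has primal degree at most \(m\). Moreover, \eqref{eq:moments} gives \(\sum_i\lambda_i(S(L_i)-S(M_i))=0\), which proves Axiom~\ref{ax:primal}.

If \(L\in\Lup\), applying \(L\) to all the points preserves the word. The units of income become uniform, and the persons acquire the distribution function \(L^{-1}\). The same argument now gives the dual assertions.
\end{proof}

\begin{proposition}[One-sided polynomial representations]
\label{prop:rep}
Assume Axioms~\ref{ax:order} and~\ref{ax:cont}. Under Axiom~\ref{ax:primal}, the relation is represented by a primal polynomial of degree at most \(m\). Under Axiom~\ref{ax:dual}, its restriction to \(\Lup\) is represented by a dual polynomial of degree at most \(n\). Every primal or dual polynomial representative is continuous.
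\end{proposition}

\begin{proof}
We argue on \(\LL\). The same argument applies on \(Y\), because inversion is a homeomorphism by Lemma~\ref{lem:domain}. A constant represents a trivial relation, so fix \(K_1\succ K_0\). Let \(C\) be the convex hull of finitely many curves, including \(K_0\) and \(K_1\). Call a polynomial \(P\) of degree at most \(m\) on \(C\) \emph{monotone} if \(L\succsim M\) implies \(P(L)\ge P(M)\) on \(C\).

\step{(i) A nonconstant monotone polynomial exists.}
The evaluations \(L\mapsto L(x)\) span the affine functions on \(C\), with \(x=1\) giving the constant. Hence products of \(m\) evaluations span the polynomials of degree at most \(m\). On this finite-dimensional space, taken modulo constants, consider the convex cone generated by the functionals
\[
P\longmapsto P(L)-P(M)\qquad(L,M\in C,\ L\succsim M).
\]
By Axiom~\ref{ax:primal}, it does not contain \(P\mapsto P(K_0)-P(K_1)\). In finite dimension, a convex cone other than the whole space lies in a closed half-space through the origin. This gives a nonconstant monotone polynomial.

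\step{(ii) Every such polynomial represents the relation on \(C\).}
Let \(L\succ M\) in \(C\). The set \(\{K\in C:L\succ K\succ M\}\) is relatively open. It is nonempty, since otherwise two disjoint nonempty closed contour sets would cover the connected set \(C\). If \(P(L)=P(M)\), then \(P\) is constant on this open set and hence on \(C\). Therefore \(P(L)>P(M)\).

\step{(iii) Passage to the whole domain.}
Let \(\mathcal K_C\) be the set of monotone polynomials with \(P(K_0)=0\) and \(P(K_1)=1\). It is nonempty and closed. It is also bounded. Otherwise, dividing an unbounded sequence by its norms would give in the limit a nonzero monotone polynomial vanishing at both \(K_0\) and \(K_1\), contrary to~(ii).

Under restriction, the sets \(\mathcal K_C\) form a directed inverse system of nonempty compact Hausdorff spaces. Its limit is nonempty. Any element of the limit is a polynomial of degree at most \(m\) that represents the relation on \(\LL\).

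\step{(iv) Continuity.}
A polynomial representative \(U\) is continuous on segments, so its range is an interval. Each set \(\{U\ge c\}\) or \(\{U\le c\}\) is therefore empty, the whole domain, or a contour set. All these sets are closed.
\end{proof}

From now until Proposition~\ref{prop:generator}, fix a nontrivial relation satisfying Axioms~\ref{ax:order} and~\ref{ax:cont}. Let \(U\) be \emph{any} primal polynomial representative of degree at most \(m\), and let \(W\) be \emph{any} dual polynomial representative of degree at most \(n\). There is a strictly increasing function \(\Phi\) on the interval \(U(\Lup)\) such that
\begin{equation}
W(L)=\Phi(U(L))\qquad(L\in\Lup).
\label{eq:transfer}
\end{equation}
The polynomials \(U\) and \(W_*\) extend uniquely to the affine hulls of their domains, and we use the same letters for the extensions. About any point, each is a finite sum of symmetric multilinear forms evaluated on the diagonal.

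\subsection{Smooth directions with disjoint supports}

Put \(V:=\{h\in C^\infty([0,1]):h(0)=h(1)=0\}\). Call \(L\in E+V\) \emph{regular} if \(L'>0\) and \(L''>0\) on \([0,1]\). Regular curves form a convex set that is open in \(E+V\) for the \(C^2\) norm. They are dense in \(\LL\) by Lemma~\ref{lem:domain}.

By continuity, \(U\) is bounded on a \(C^2\) ball around a regular curve. Interpolation and polarization show that its multilinear forms are bounded on \(V\) in the \(C^2\) norm. The same holds for \(W_*\) around the inverse of a regular curve. By the implicit function theorem, a smooth finite-parameter family of regular curves has a smooth family of inverses. Hence both \(U\) and \(W\) are smooth along every such family.

By density, \(U\) is a nonconstant polynomial on some segment of regular curves. Inverting this polynomial locally in \eqref{eq:transfer} shows that \(\Phi\) is smooth on an interval. We may therefore fix an open interval \(J\), consisting of values of \(U\) at regular curves, on which \(\Phi\) is smooth and \(\Phi'>0\). If \(L\) is regular, \(U(L)\in J\) and \(F=L^{-1}\), differentiation gives
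\begin{equation}
DW_*(F)\bigl[-(h/L')\circ F\bigr]=\Phi'(U(L))\,DU(L)[h]\qquad(h\in V).
\label{eq:first}
\end{equation}

\begin{lemma}[Infinitely many active intervals]
\label{lem:active}
For a dense set of \(u_0\in J\), there are a regular curve \(L\) with \(U(L)=u_0\) and directions \(h_1,h_2,\ldots\in V\), supported in pairwise disjoint closed subintervals of \((0,1)\), such that \(DU(L)[h_j]=1\) for every \(j\).
\end{lemma}

\begin{proof}
Let \(\Sigma\) be the set of \(x\in(0,1)\) such that every neighbourhood of \(x\) supports some \(h\in C_c^\infty((0,1))\) for which the polynomial \(L\mapsto DU(L)[h]\) is not identically zero on \(E+V\). Define \(\Sigma_*\) in the same way from \(W_*\).

Regard \(DU(L)\) and \(DW_*(F)\) as distributions on \((0,1)\). Their supports lie in \(\Sigma\) and \(\Sigma_*\), respectively. If \(L\) is regular and \(U(L)\in J\), then \eqref{eq:first} shows that \(L\) carries the first support onto the second.

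\step{(i) The two sets are not both finite.}
Suppose they are. Starting from a regular curve with value in \(J\) and adding a suitable small multiple of \(x(1-x)\), we find a regular \(L\) with
\[
U(L)\in J,\qquad L(\Sigma)\cap\Sigma_*=\varnothing .
\]
These conditions hold on an open set of curves, and on that set \(DU(L)\) has empty support. Since \(DU(L)[h]\) is polynomial in \(L\), it vanishes for all \(L\in E+V\) and \(h\in C_c^\infty((0,1))\).

Consequently \(U\) takes the same value on any two regular curves that agree near both endpoints. By Lemma~\ref{lem:germ} and continuity, \(U\) is constant on all regular curves, and hence on \(\LL\). This contradicts nontriviality.

\step{(ii) Choice of the curve.}
Suppose that \(\Sigma\) is infinite. It contains a strictly monotone sequence. We can therefore choose directions \(h_j\), supported in pairwise disjoint closed intervals, such that no polynomial \(L\mapsto DU(L)[h_j]\) is identically zero. The zero set of each is closed and nowhere dense in the complete metrizable space \(E+V\), with its \(C^\infty\) topology.

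By Baire's theorem, the functions that avoid all these zero sets are dense in \(E+V\). The values of \(U\) at the regular ones are thus dense in \(J\). Rescaling each \(h_j\) completes this case.

If \(\Sigma_*\) is infinite, apply the same argument to \(W_*\), and transport the directions back by \eqref{eq:first}.
\end{proof}

\subsection{A common polynomial variable for the two charts}

The next argument takes a generalized limit in one argument of a multilinear form at a time. This device is familiar from the Aron--Berner extension \cite{ab}. We use a purely algebraic version, so no bounds on the sequence of directions are needed.

We also use the polynomial form of L\"uroth's theorem \cite[Chapter~1]{schinzel}. It states that if \(f,g\in\R[t]\) are nonconstant, there is \(r\in\R[t]\) such that \(\R(f,g)=\R(r)\) and \(f,g\in\R[r]\).

\begin{proposition}[Polynomial parametrization of the transfer map]
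\label{prop:param}
There are real polynomials \(f,g\) with \(1\le\deg f\le m\) and \(1\le\deg g\le n\), real polynomials \(\theta_1,\theta_2\) in two variables, and an open interval \(T\) with \(f(T)\subset J\), such that
\begin{align}
\Phi(f(t))&=g(t)&&(t\in T),\label{eq:param}\\
t\,\theta_2(f(t),g(t))&=\theta_1(f(t),g(t))&&(t\in\R).\label{eq:proper}
\end{align}
None of \(f'\), \(g'\) and \(\theta_2(f,g)\) vanishes on \(T\).
\end{proposition}

\begin{proof}
\emph{(i) Mixed derivatives in disjoint directions.}
Take \(u_0\), \(L\) and \((h_j)\) from Lemma~\ref{lem:active}. For pairwise distinct indices \(j_1,\dots,j_k\), define
\[
a_k(j_1,\dots,j_k):=\partial_{s_1}\cdots\partial_{s_k}\,
U\Bigl(L+\sum_{i=1}^ks_ih_{j_i}\Bigr)\Big|_{s=0}.
\]
Define \(b_k\) by the same formula with \(W\) in place of \(U\). Then \(a_1=1\), and \(a_k=0\) for \(k>m\).

A small perturbation of \(L\) supported in an interval \(I\) changes the inverse only on \(L(I)\). Since our intervals are disjoint,
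\[
\Bigl(L+\sum_is_ih_{j_i}\Bigr)^{-1}
=L^{-1}+\sum_i\bigl((L+s_ih_{j_i})^{-1}-L^{-1}\bigr).
\]
Substitute this into the multilinear expansion of \(W_*\). Every resulting term depends on at most \(n\) of the variables \(s_i\). Hence \(b_k=0\) for \(k>n\).

The chain rule applied to \eqref{eq:transfer} gives
\begin{equation}
b_k(j_1,\dots,j_k)=\sum_{\mathcal P}\Phi^{(|\mathcal P|)}(u_0)
\prod_{B\in\mathcal P}a_{|B|}\bigl((j_i)_{i\in B}\bigr),
\label{eq:faa}
\end{equation}
where \(\mathcal P\) runs over the partitions of \(\{1,\dots,k\}\).

\step{(ii) An iterated generalized limit.}
By linear algebra, there is a linear functional \(\chi\) on the space of all real sequences that vanishes on finitely supported sequences and satisfies \(\chi(1,1,\dots)=1\). For a function \(a\) of \(k\) distinct indices, put
\[
\langle a\rangle:=\chi_{j_1}\chi_{j_2}\cdots\chi_{j_k}\,a(j_1,\dots,j_k),
\]
where \(\chi_j\) acts in the index \(j\), and the innermost functional acts first. This is well defined, because at each stage the outer indices exclude only finitely many values.

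If \(a\) is a product of functions of disjoint blocks of indices, each \(\chi_{j_i}\) acts on just one factor. So \(\langle a\rangle\) is the product of the brackets of the factors. Equation~\eqref{eq:faa} therefore yields
\begin{equation}
\langle b_k\rangle=\sum_{\mathcal P}\Phi^{(|\mathcal P|)}(u_0)
\prod_{B\in\mathcal P}\langle a_{|B|}\rangle\qquad(k\ge1).
\label{eq:faa2}
\end{equation}
Define
\[
f_0(t):=u_0+\sum_{k=1}^m\langle a_k\rangle\frac{t^k}{k!},\qquad
g_0(t):=\Phi(u_0)+\sum_{k=1}^n\langle b_k\rangle\frac{t^k}{k!}.
\]
The right side of \eqref{eq:faa2} is exactly \((\Phi\circ f_0)^{(k)}(0)\). Thus
\begin{equation}
\Phi\circ f_0-g_0\ \text{ vanishes to infinite order at }0.
\label{eq:flat}
\end{equation}
Also \(f_0'(0)=1\) and \(g_0'(0)=\Phi'(u_0)>0\).

\step{(iii) From Taylor series to an identity.}
The resultant \(G(u,z):=\operatorname{Res}_t(f_0(t)-u,\,g_0(t)-z)\) is a nonzero polynomial of degree at most \(n\) in \(u\) and at most \(m\) in \(z\). It satisfies \(G(f_0,g_0)=0\). By \eqref{eq:flat}, the function \(G(u,\Phi(u))\) vanishes to infinite order at \(u_0\). Hence the Wronskian of
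\[
u^i\Phi(u)^j\qquad(0\le i\le n,\ 0\le j\le m)
\]
vanishes at \(u_0\). This Wronskian is a fixed continuous function on \(J\), and the admissible points \(u_0\) are dense. It therefore vanishes throughout \(J\).

List these functions with the constant first, and take the shortest initial segment whose Wronskian vanishes identically. On an interval where the preceding Wronskian is nonzero, the last function of that segment is a linear combination of the earlier ones with constant coefficients. Thus \(\Phi\) satisfies a nonzero polynomial equation on a subinterval of \(J\).

Among all equations \(G_1(u,\Phi(u))=0\) of this kind, on all subintervals, choose one of least degree in the second variable. That degree is positive, and \(\partial_zG_1(u,\Phi(u))\) is not identically zero on the corresponding subinterval. The implicit function theorem now shows that \(\Phi\) is real analytic on a smaller interval.

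Repeat (i) and (ii) with \(u_0\) in this smaller interval. Then \eqref{eq:flat} gives \(\Phi\circ f_0=g_0\) near zero.

\step{(iv) Removal of a common inner polynomial.}
By L\"uroth's theorem, \(f_0=f\circ r\) and \(g_0=g\circ r\), where \(\R(f,g)=\R(t)\). This gives \eqref{eq:proper} with \(\theta_2(f,g)\not\equiv0\). Since \(f_0'(0)\ne0\), also \(r'(0)\ne0\), so \eqref{eq:param} holds near \(r(0)\). Choose \(T\) in that neighbourhood, avoiding the finitely many zeros of \(f'\), \(g'\) and \(\theta_2(f,g)\).
\end{proof}

\section{Classification and rank representation}
\label{sec:classification}

\subsection{Polygons and the exclusion of irrational coefficients}

Let \(\Delta_N:=\{x\in\R^N:0<x_1<\dots<x_N<1\}\), and put \(x_0=y_0=0\) and \(x_{N+1}=y_{N+1}=1\). For \(x\in\Delta_N\) and \(y\in\R^N\), let \(\Lambda_{x,y}\) be the piecewise affine function with vertices \((x_i,y_i)\). If \(\mu_i\) is its increase of slope at \(x_i\), then
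\begin{equation}
\Lambda_{x,y}=E-\sum_{i=1}^N\mu_i\gamma_{x_i},
\qquad \gamma_t(s):=\min\{s,t\}-st .
\label{eq:green}
\end{equation}
For fixed \(x\), the vectors \(y\) and \(\mu\) are affine functions of each other. The coefficients of both affine maps are rational functions of \(x\) without poles in \(\Delta_N\).

For small \(\mu\ge0\), we have \(E-\mu\gamma_t\in\Lup\) and \(E+\mu\gamma_t\in Y\). So every \(\Lambda_{x,y}\) lies in the affine hulls of both \(\LL\) and \(Y\), and we may define
\[
U_N(x,y):=U(\Lambda_{x,y})\quad(x\in\Delta_N),\qquad
W_N(x,y):=W_*(\Lambda_{y,x})\quad(y\in\Delta_N).
\]
The function \(U_N\) is a polynomial of degree at most \(m\) in \(y\). The function \(W_N\) is a polynomial of degree at most \(n\) in \(x\). When \(\Lambda_{x,y}\in\Lup\), its inverse is \(\Lambda_{y,x}\), and \(W_N=\Phi(U_N)\).

A \emph{subdivision} \((x',y')\) of \((x,y)\) is obtained by inserting one new vertex
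\[
(1-\lambda)(x_{i-1},y_{i-1})+\lambda(x_i,y_i)\qquad(1\le i\le N+1,\ 0<\lambda<1).
\]
It does not change the polygon.

\begin{proposition}[A common polynomial on polygons]
\label{prop:polygon}
For all sufficiently large \(N\), there is a real polynomial \(R_N(x,y)\), of degree at most \(n\) in \(x\) and at most \(m\) in \(y\), such that
\[
U_N=f(R_N),\qquad W_N=g(R_N)
\]
on the respective domains of \(U_N\) and \(W_N\). For every subdivision, \(R_{N+1}(x',y')=R_N(x,y)\).
\end{proposition}

\begin{proof}
\emph{(i) The coefficients do not depend on the other vertices.}
Insert \eqref{eq:green} into the multilinear expansion of \(U\) about \(E\). Let \(\alpha=(\alpha_1,\dots,\alpha_k)\) have positive integer entries with sum at most \(m\). For \(i_1<\dots<i_k\), the coefficient of \(\mu_{i_1}^{\alpha_1}\cdots\mu_{i_k}^{\alpha_k}\) has the form
\[
c_\alpha(x_{i_1},\dots,x_{i_k}).
\]
The function \(c_\alpha\) on \(\Delta_k\) is the same for every \(N\) and every choice of indices. We shall prove that it is rational.

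\step{(ii) Analyticity of the coefficients.}
Fix a regular curve \(L_0\) with \(U(L_0)\in f(T)\). Call \(x\in\Delta_N\) \emph{fine} if the polygon interpolating \(L_0\) at these nodes also has its \(U\)-value in \(f(T)\). By continuity, every partition of sufficiently small mesh is fine. In particular, fine points exist for all large \(N\), and every point of \(\Delta_k\) is a subtuple of a fine point.

The interpolating polygon has positive, strictly increasing slopes. For a fine point, its vertex coordinates therefore lie in an open box \(B_1\times B_2\subset\Delta_N\times\Delta_N\) on which \(\Lambda_{x,y}\in\Lup\) and \(U_N\in f(T)\). On this box, \eqref{eq:param} allows us to define
\begin{equation}
\rho:=(f|_T)^{-1}(U_N)=(g|_T)^{-1}(W_N).
\label{eq:rho}
\end{equation}

Fix \(y\in B_2\). The second expression shows that \(\rho(\cdot,y)\) is analytic on \(B_1\). It is also algebraic of degree at most \(n\) over \(\R(x)\), since \(g(\rho(\cdot,y))\) is a polynomial in \(x\). Both properties pass to \(U_N(\cdot,y)=f(\rho(\cdot,y))\).

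Write \(U_N(x,y)=\sum_\beta e_\beta(x)y^\beta\). By interpolation, each \(e_\beta\) is a real linear combination of finitely many functions \(U_N(\cdot,y)\) with \(y\in B_2\). Thus the \(e_\beta\) are analytic and algebraic. Each \(c_\alpha(x_{i_1},\dots,x_{i_k})\) is a linear combination of them with coefficients polynomial in \(x\), by \eqref{eq:green}. Varying the fine point shows that \(c_\alpha\) is analytic on all of \(\Delta_k\).

\step{(iii) A degree bound independent of \(N\).}
Inside the fraction field of the analytic functions on \(B_1\), let \(\mathbb F\) be the finite extension of \(\R(x)\) generated by the \(e_\beta\). Put \(d:=[\mathbb F:\R(x)]\). The \(d\) embeddings \(\sigma\) of \(\mathbb F\) over \(\R(x)\) into an algebraic closure give \(d\) distinct polynomials
\[
\sum_\beta\sigma(e_\beta)y^\beta .
\]
The product of their pairwise differences is a nonzero polynomial, so it does not vanish at every \(y\in B_2\). For some such \(y\), the element \(U_N(\cdot,y)\) thus has \(d\) distinct conjugates. Part~(ii) gives
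\begin{equation}
[\mathbb F:\R(x)]\le n.
\label{eq:degree}
\end{equation}

\step{(iv) Rationality.}
Suppose that some \(c_\alpha\) is not rational. Being analytic on the connected set \(\Delta_k\), it is not rational on any nonempty open subset. Choose \(\ell\) with \(2^\ell>n\), and choose a fine point with \(N\ge\ell k\). Let \(x^{(1)},\dots,x^{(\ell)}\) be disjoint increasing \(k\)-tuples of the coordinates. The functions \(\zeta_j:=c_\alpha(x^{(j)})\) belong to \(\mathbb F\).

We claim that \(\zeta_j\notin\R(x)(\zeta_1,\dots,\zeta_{j-1})\). Otherwise, since these elements are algebraic, there would be polynomials \(Q\ne0\) and \(P\) with
\[
Q(x)\,\zeta_j=P(x,\zeta_1,\dots,\zeta_{j-1})\quad\text{on }B_1.
\]
Fix all coordinates outside \(x^{(j)}\) at values for which \(Q\) remains a nonzero polynomial. Then \(\zeta_1,\dots,\zeta_{j-1}\) become constants, and the identity makes \(c_\alpha\) rational on an open set. This proves the claim.

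Each adjunction therefore at least doubles the degree, so \([\mathbb F:\R(x)]\ge2^\ell\). This contradicts \eqref{eq:degree}. Hence every \(c_\alpha\) is rational, and
\[
U_N\in\R(x)[y]\qquad\text{for every }N.
\]

Parts (i)--(iv) apply equally to \(W_*\) and \(L_0^{-1}\), with \(x\) and \(y\) exchanged, \(f\) and \(g\) exchanged, and \(m\) and \(n\) exchanged. They give \(W_N\in\R(y)[x]\).

\step{(v) Removal of denominators.}
Let \(N\) be large enough for a fine point to exist. On its box, \eqref{eq:proper} and \eqref{eq:rho} give
\[
\rho=\frac{\theta_1(U_N,W_N)}{\theta_2(U_N,W_N)},
\]
and the denominator does not vanish there. Thus \(\rho\) is the restriction of a rational function \(R_N\). The identities \(U_N=f(R_N)\) and \(W_N=g(R_N)\) hold as identities of rational functions.

Let \(Q\) be the denominator of \(R_N\) in lowest terms. Then \(f(R_N)\) has reduced denominator \(Q^{\deg f}\), so \(Q\) does not involve \(y\). The same reasoning for \(g(R_N)\) shows that \(Q\) does not involve \(x\). Hence \(R_N\) is a polynomial, and
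\[
\deg f\cdot\deg_yR_N\le m,\qquad \deg g\cdot\deg_xR_N\le n.
\]
Since \(U_N\) and \(W_N\) are analytic, the two identities hold at every point of their domains.

\step{(vi) Subdivision.}
Fix an edge and a ratio \(\lambda\). For \(x,y\in\Delta_N\), subdivision changes neither \(U_N\) nor \(W_N\). By \eqref{eq:proper},
\[
\bigl(R_{N+1}(x',y')-R_N(x,y)\bigr)\,\theta_2(U_N,W_N)=0.
\]
The second factor is a nonzero polynomial. The first is therefore identically zero.
\end{proof}

\subsection{Classification of the subdivision-invariant polynomials}

Let \(p_i:=x_i-x_{i-1}\) and \(q_i:=y_i-y_{i-1}\) be the population and income shares of the \(i\)th edge. In Definition~\ref{def:rank}, the points that fall on a given edge are conditionally independent and uniform there, whatever their labels. Hence, for \(\Lambda_{x,y}\in\LL\),
\begin{equation}
\pi_w(\Lambda_{x,y})=\pi_{w,N}(x,y):=m!\,n!\sum_{w=w_1\cdots w_{N+1}}\
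\prod_{i=1}^{N+1}\frac{p_i^{r_i}q_i^{s_i}}{(r_i+s_i)!}.
\label{eq:chen}
\end{equation}
The sum runs over the ways of cutting \(w\) into consecutive, possibly empty, words. The word \(w_i\) has \(r_i\) letters \(\mathsf P\) and \(s_i\) letters \(\mathsf I\). This is Chen's formula for a polygon. The polynomials \(\pi_{w,N}\) are invariant under subdivision on the open set of polygons with positive, strictly increasing slopes, and hence identically.

The next lemma belongs to the algebra of signatures, and we claim no novelty for it. Its first step is the link between insertion of zero increments and quasisymmetric functions used by Diehl, Ebrahimi-Fard and Tapia \cite{det}. See also Lotter and Prei\ss\ \cite{lp} on the linear span of signatures of polygons.

\begin{lemma}[Subdivision invariants are rank indices]
\label{lem:subdivision}
For all large \(N\), let \(R_N(x,y)\) be a polynomial of degree at most \(n\) in \(x\) and at most \(m\) in \(y\). Suppose that \(R_{N+1}(x',y')=R_N(x,y)\) for every subdivision. Then there are payoffs \(v(w)\) such that \(R_N=\sum_wv(w)\pi_{w,N}\) for all these \(N\).
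\end{lemma}

\begin{proof}
Using \(\sum p_i=\sum q_i=1\), write \(R_N\) uniquely as a polynomial \(H_N\) that is homogeneous of degree \(n\) in \(p\) and of degree \(m\) in \(q\). With \(z_i:=(p_i,q_i)\), the hypothesis becomes
\begin{equation}
H_{N+1}(\dots,\lambda z_i,(1-\lambda)z_i,\dots)=H_N(\dots,z_i,\dots).
\label{eq:split}
\end{equation}
By continuity this also holds for \(\lambda=0\) and \(\lambda=1\). So a zero vector may be inserted in any position.

The \emph{pattern} of a monomial \(\prod p_i^{r_i}q_i^{s_i}\) is the ordered list of its nonzero pairs \((r_i,s_i)\). Two monomials with the same pattern, possibly for different \(N\), can be brought to the same position by inserting zero vectors. Their coefficients are therefore equal.

The patterns of length \(m+n\) are those in which every pair is \((1,0)\) or \((0,1)\), so they correspond to the words \(w\). By \eqref{eq:chen}, the coefficient of the pattern \(w'\) in \(\pi_{w,N}\) is \(m!\,n!\) if \(w'=w\), and zero otherwise. After subtracting a suitable \(\sum_wv(w)\pi_{w,N}\), we may assume that every pattern of length \(m+n\) has coefficient zero.

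Suppose that some coefficient \(c\) is still nonzero, and choose its pattern to be as long as possible. Its length is less than \(m+n\), so one of its pairs has sum \(d\ge2\). Apply \eqref{eq:split} with \(\lambda=1/2\) to the edge carrying that pair, and compare the coefficients of the chosen monomial. A monomial on the left that uses both halves of the edge has a longer pattern and contributes nothing. The two remaining contributions give
\[
c=2\cdot2^{-d}c .
\]
This is impossible, so all coefficients vanish.
\end{proof}

\subsection{The rank formula on the original domain}

\begin{proposition}[A common rank generator]
\label{prop:generator}
There are a rank index \(S\in\Rank_{m,n}\) representing \(\succsim\) and real polynomials \(f,g\) such that \(U=f(S)\) on \(\LL\) and \(W=g(S)\) on \(\Lup\).
\end{proposition}

\begin{proof}
Proposition~\ref{prop:polygon} and Lemma~\ref{lem:subdivision} give \(S\in\Rank_{m,n}\) for which both identities hold on polygons. Every curve is a uniform limit of its interpolating polygons, and these belong to \(\Lup\) whenever the curve does. Continuity extends the identities to \(\LL\) and \(\Lup\).

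On the interval \(I:=S(\Lup)\) we now have \(g=\Phi\circ f\). If \(f\) were not monotone on \(I\), then infinitely many \(t\in I\) would have a partner \(t'\in I\), different from \(t\), with \(f(t)=f(t')\). They would also satisfy \(g(t)=g(t')\). By \eqref{eq:proper}, each such \(t\) would be a zero of the nonzero polynomial \(\theta_2(f,g)\), which is impossible.

Hence the nonconstant polynomial \(f\) is strictly monotone on the closure of \(I\). This closure contains \(S(\LL)\), so either \(S\) or \(-S\) represents the relation. In the second case, replace \(S\), \(f(t)\) and \(g(t)\) by \(-S\), \(f(-t)\) and \(g(-t)\).
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:main}]
(a) One direction is Lemma~\ref{lem:easy}. For the other, a trivial relation is represented by a constant payoff. A nontrivial relation is covered by Propositions~\ref{prop:rep} and~\ref{prop:generator}.

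(b) Suppose that \(\sum_wv(w)\pi_w=0\) on \(\LL\). Then \(\sum_wv(w)\pi_{w,N}\) vanishes on an open set of vertex coordinates, so its homogeneous form in \eqref{eq:chen} vanishes identically. For \(N+1\ge m+n\), the coefficient of the pattern \(w\) is \(m!\,n!\,v(w)\). Thus \(v=0\).

(c) Among the rank indices of all sample sizes that represent the relation, choose \(S_0\) of least primal degree. This degree is positive. If \(S_0=h(S)\) for a polynomial \(h\) and a representing rank index \(S\), then degrees multiply, and minimality forces \(h\) to be affine.

Let \(U\) be any primal polynomial representative. Proposition~\ref{prop:generator}, applied to \((U,S_0)\) with their own degree bounds, gives \(U=f(S)\) and \(S_0=g(S)\). Since \(g\) is affine, \(U\) is a polynomial in \(S_0\). For a dual polynomial representative \(W\), apply the proposition to \((S_0,W)\).

In particular, the representative found in (a) is a polynomial in \(S_0\). So \(S_0\) has primal degree at most \(m\) and dual degree at most \(n\). The proposition applied to \((S_0,S_0)\) now makes \(S_0\) an affine function of a member of \(\Rank_{m,n}\). This space contains the constants, so \(S_0\in\Rank_{m,n}\).

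Finally, two representatives with the stated property are polynomials in each other. They are therefore related by an affine map, which must be increasing.
\end{proof}

\subsection{Low orders and Lorenz dominance}

Call a function \(I\) on \(\LL\) \emph{Lorenz-consistent} if \(L\ge M\) pointwise implies \(I(L)\ge I(M)\). We first identify the lowest levels of the hierarchy and show that no two levels coincide.

\begin{corollary}[Explicit families]
\label{cor:low}
The relations satisfying Axioms~\ref{ax:order}--\ref{ax:dual} are exactly those represented by the following functions.
\begin{enumerate}
\item[(a)] For \(m=1\): \(\int_0^1\omega(x)L(x)\,dx\), where \(\omega\) is a polynomial of degree at most \(n-1\).
\item[(b)] For \(n=1\): \(\int_0^1\psi(L(x))\,dx\), where \(\psi\) is a polynomial of degree at most \(m\).
\item[(c)] For \(m=n=2\):
\[
\int_0^1\bigl[(c_1+c_2x)L(x)+(c_3+c_4x)L(x)^2\bigr]\,dx+c_5A(L)^2
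\qquad(c_1,\dots,c_5\in\R).
\]
\end{enumerate}
Moreover, for integers \(a,b\ge1\), the ordering given by the Lorenz-consistent index
\[
M_{a,b}(L):=\int_0^1L(x)^ax^{b-1}\,dx
\]
satisfies the axioms if and only if \(m\ge a\) and \(n\ge b\).
\end{corollary}

\begin{proof}
The number \(M_{a,b}(L)\) is the probability that a designated person comes last among \(b\) persons and \(a\) units of income. Conditional on the word, the points bearing each label are in uniformly random order. So \(M_{a,b}\in\Rank_{m,n}\) whenever \(m\ge a\) and \(n\ge b\). Likewise, two independent comparisons show that \(A^2\in\Rank_{2,2}\).

In (a), (b) and (c), the displayed functions together with the constants therefore span subspaces of \(\Rank_{m,n}\). In (a) and (b), first variations at a regular curve show that their dimensions are \(n+1\) and \(m+1\). In (c), if the displayed function is constant, its second variation gives
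\[
\int_0^1(c_3+c_4x)h(x)^2\,dx+c_5\Bigl(\int_0^1h(x)\,dx\Bigr)^2=0\qquad(h\in V).
\]
Directions with small support and zero integral give \(c_3=c_4=0\). Then \(c_5=0\), and the first variation gives \(c_1=c_2=0\). The dimension in (c) is thus six. In all three cases Theorem~\ref{thm:main}(b) shows that the subspace is the whole of \(\Rank_{m,n}\).

For the last assertion, write \(M_{a,b}=h(S_0)\) as in Theorem~\ref{thm:main}(c). On two nonzero, nonnegative directions with disjoint supports, the leading form of \(M_{a,b}\) is \(\kappa_1s^a+\kappa_2t^a\), with \(\kappa_1,\kappa_2>0\). This has no repeated factor, so \(h\) is affine. Every polynomial representative is therefore a polynomial in \(M_{a,b}\). Integration by parts gives
\[
M_{a,b}(L)=\frac1b-\frac ab\int_0^1y^{a-1}L^{-1}(y)^b\,dy\qquad(L\in\Lup),
\]
so the primal and dual degrees of \(M_{a,b}\) are exactly \(a\) and \(b\). The assertion follows from Theorem~\ref{thm:main}(a).
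\end{proof}

For \(m=n=1\) the representative is a multiple of \(A\). Weak Lorenz dominance and nontriviality make the multiple positive, and we recover the theorem of \cite{wei}. Part (a) characterizes the linear rank-dependent orderings with polynomial weights, which include those given by the integer Donaldson--Weymark indices and by Aaberge's Lorenz moments. Part (c) gives the result when affine utility is replaced by quadratic utility in both charts.

Although each level is finite-dimensional, the levels together approximate every bounded continuous Lorenz-consistent index. The proof is a two-sample version of Bernstein's approximation argument.

\begin{proposition}[Approximation of egalitarian indices]
Let \(I:\LL\to\R\) be bounded, continuous and Lorenz-consistent. There are Lorenz-consistent rank indices \(S_{m,n}\in\Rank_{m,n}\) such that \(S_{m,n}(L)\to I(L)\) for every \(L\in\LL\) as \(m,n\to\infty\).
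\end{proposition}

\begin{proof}
For a word \(w\), let \(d_j\) be the number of letters \(\mathsf I\) before the \(j\)th letter \(\mathsf P\). Let \(C_w\in\LL\) be the lower convex envelope of the points
\[
(0,0),\qquad\bigl(j/(n+1),\,d_j/m\bigr)\quad(1\le j\le n),\qquad(1,1).
\]
Put \(S_{m,n}:=\sum_wI(C_w)\pi_w\).

Realize the experiment with independent uniform variables \(\xi_1,\dots,\xi_n\) and \(\eta_1,\dots,\eta_m\), applying the quantile transform of \(L\) to the second sample. Almost surely,
\[
d_j=\#\{l:\eta_l\le L(\xi_{(j)})\},
\]
where \(\xi_{(j)}\) is the \(j\)th order statistic. Each \(d_j\) is nondecreasing in \(L\), and hence so is \(C_w\). This proves Lorenz consistency.

The Glivenko--Cantelli theorem and uniform continuity of \(L\) give
\[
\max_j\bigl|d_j/m-L(j/(n+1))\bigr|\longrightarrow0\quad\text{almost surely}.
\]
Changing the ordinates by at most \(\varepsilon\) changes their lower convex envelope by at most \(\varepsilon\). For the exact ordinates, the envelope is the interpolating polygon of \(L\). Thus \(C_w\to L\) uniformly almost surely, and bounded convergence gives \(S_{m,n}(L)\to I(L)\).
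\end{proof}

\appendix
\section{Auxiliary domain and approximation facts}

The first lemma collects standard facts, which are treated in detail in the appendices of \cite{wei}.

\begin{lemma}[Inversion and smooth density]
\label{lem:domain}
Inversion is a homeomorphism from \(\Lup\) onto \(Y\). The regular curves are dense in \(\LL\).
\end{lemma}

\begin{proof}
For increasing homeomorphisms \(L,M\) of \([0,1]\),
\[
\|M^{-1}-L^{-1}\|_\infty=\|L^{-1}\circ L-L^{-1}\circ M\|_\infty .
\]
By uniform continuity of \(L^{-1}\), this tends to zero as \(M\to L\). The estimate applies in both charts.

The Bernstein polynomials of \(L\in\LL\) belong to \(\LL\) and converge uniformly to \(L\). Mixing one of them with \((x+x^2)/2\), giving the latter a small positive weight, produces a regular curve.
\end{proof}

\begin{lemma}[Matching the endpoint germs]
\label{lem:germ}
Let \(L,M\) be regular and let \(\delta>0\). There are regular curves \(\widetilde L,\widetilde M\) that agree near \(0\) and near \(1\), with \(\|\widetilde L-L\|_\infty\le2\delta\) and \(\|\widetilde M-M\|_\infty\le2\delta\).
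\end{lemma}

\begin{proof}
Put \(K(x):=(e^{cx}-1)/(e^c-1)\), which is regular for \(c>0\). A regular curve lies above the polygon formed by its two endpoint tangents. The vertex of this polygon lies in \((0,1)^2\). For large \(c\), the convex function \(K\) passes below that vertex, and hence lies below the whole polygon. We may therefore assume \(K\le\min\{L,M\}\).

Convolve \(s\mapsto\max\{s-2\delta,0\}\) with a smooth, even probability density supported in \([-\delta,\delta]\). The result \(\psi\) is smooth and convex, vanishes on \((-\infty,\delta]\), and satisfies
\[
0\le\psi'\le1,\qquad s-2\delta\le\psi(s)\le s\quad(s\ge0).
\]
Put \(\widetilde L:=K+\psi(L-K)\). This function is within \(2\delta\) of \(L\) and equals \(K\) near both endpoints. With \(\psi'\) and \(\psi''\) evaluated at \(L-K\),
\[
\widetilde L'=(1-\psi')K'+\psi'L'>0,\qquad
\widetilde L''=(1-\psi')K''+\psi'L''+\psi''(L'-K')^2>0.
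\]
So \(\widetilde L\) is regular. Define \(\widetilde M\) from \(M\) in the same way.
\end{proof}

\end{document}
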